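# Ordering Fading Channels by Symbol Error Rate Is Undecidable for Equiprobable Constellations in Dimensions Four and Eight

Claude

*Autonomous unpublished manuscript*

**Abstract**—A fading channel is said to dominate another in dimension $N$ if, under coherent minimum distance detection, its average symbol error rate is no larger for every equiprobable constellation in $\mathbb R^N$ at every signal to noise ratio. This stochastic order is shown to be undecidable for $N=4$ and $N=8$. In each of these dimensions there are five fixed finite-state channels, with computable probabilities, such that no algorithm can tell which rational mixtures of four of them dominate the fifth. Further, the order in these dimensions is not described by any first-order formula involving arithmetic, the exponential and the Gaussian $Q$-function. In contrast, an explicit criterion is obtained in every dimension when arbitrary prior probabilities are admitted.

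## I. Introduction

The average symbol error rate (SER) over a fading channel seldom has a closed form. It is therefore useful to have conditions on two fading distributions which guarantee that one is better, whatever the constellation and the signal to noise ratio (SNR). This paper asks whether there is a condition that is both necessary and sufficient.

The known conditions are sufficient ones. The SER is convex in the SNR in dimensions one and two [1], which permits comparisons through the convex order. The SERs of PSK and square QAM are completely monotone, which permits comparisons through the Laplace transform (LT) order [2]. Rajan and Tepedelenlioğlu [3] represented the SER of any constellation as a power of the SNR times a completely monotone function. They deduced that the LT order suffices for all planar constellations, and proposed a family of orders $\le_{\mathcal G_p}$ for higher dimensions. A related order for ergodic capacity is studied in [4]. The order that the constellations of a given dimension themselves define does not appear to have been investigated.

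In this work, that order is first identified when arbitrary priors are admitted, and $\le_{\mathcal G_p}$ is seen to reduce to equality in distribution for $p>0$. These observations are elementary. The main result concerns equiprobable symbols in real dimension four or eight, where the order is proved to be undecidable. Hence no replacement for $\le_{\mathcal G_p}$ can be both exact and checkable there, even for signaling over two complex dimensions. The channels constructed are not normalized to a common mean gain.

The closest earlier results concern lattice models. The sets of marginals of translation-invariant planar systems can be non-computable [5] and non-semialgebraic, and their ground state energies cannot be computed exactly [6]. Undecidable inequalities are also known for graph densities [7] and in information theory [8]. The use of tiling rules to design ground states is taken from this literature and from [9]. Forcing a crystal by counting contacts goes back to [10], and controlling weak interactions by rigidity is in the spirit of [11]. The difficulty here is that constellation points have no labels, no underlying grid and no preferred direction. The only freedom is a single radial function, which must be a finite combination of Gaussians.

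Section II collects the background, and Section III gives the system model. The results are stated in Section IV and applied in Section V. Section VI concludes the paper, and the proofs are in the appendices.

The following notation is used. The Euclidean norm is $|\cdot|$, the ball of radius $r$ about the origin is $B_r$, and $\sigma$ is the uniform probability measure on the unit sphere. A chi-square variable with $N$ degrees of freedom, independent of the channel, is denoted by $\chi_N^2$. Positive constants $C$ and $\gamma$ may depend on objects fixed earlier, but never on the constellation or on the integer $n$.

## II. Mathematical Preliminaries

### A. Stochastic Orders

Let $X_1,X_2$ be positive random variables. The usual order $X_1\le_{\rm st}X_2$ means that $\Pr[X_1\le x]\ge\Pr[X_2\le x]$ for all $x$. Following [3], $X_1\le_{\mathcal G_p}X_2$ means that
$$\mathbb E[X_1^pe^{-\rho X_1}]\ge\mathbb E[X_2^pe^{-\rho X_2}]\quad\text{for all }\rho>0.$$
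The case $p=0$ is the LT order.

### B. Root Lattices

Let $\Lambda$ be the lattice $D_4$ if $N=4$ and $E_8$ if $N=8$, scaled to minimum distance $2$. Its shortest vectors are the *roots*. They form a set $\Phi$ of size $\tau=24$ or $240$. Two lattice points are *adjacent* if they differ by a root. The following facts are used, of which the first two are standard [12].

- **(R1)** Distinct roots meet at $60^\circ$, $90^\circ$, $120^\circ$ or $180^\circ$. Other nonzero lattice vectors have length $2\sqrt2$ or at least $2\sqrt3$. The covering radius is $\sqrt2$.
- **(R2)** A root and the roots adjacent to it generate $\Lambda$. A quadratic form vanishing on $\Phi$ is zero. The edges of the convex hull of $\Phi$ are the adjacent pairs, and its two-dimensional faces are triangles.
- **(R3)** A set of vectors of length $2$ with mutual distances at least $2$ has at most $\tau$ elements. If it has $\tau$ elements, it is an orthogonal image of $\Phi$. See [13], [14] for $N=4$, and [12, Ch. 13], [15] for $N=8$.
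- **(R4)** The edge framework of a convex polytope of dimension at least three, whose two-dimensional faces are triangles, is infinitesimally rigid [16]. That is, vertex velocities which preserve all edge lengths to first order come from a rigid motion.

### C. Wang Tiles

A Wang tile is a unit square with a symbol on each side. In a tiling, touching sides carry equal symbols. An *accepting rectangle for $m$* is a tiled rectangle whose bottom reads $1^m0^j$ for some $j\ge0$, and whose other three sides carry a blank symbol.

Let $\mathcal H$ be a recursively enumerable set of positive integers. The row-by-row simulation of a Turing machine [17], [18] gives a finite tile set which has an accepting rectangle for $m$ if and only if $m\in\mathcal H$. Repeating the halting row makes such a rectangle as tall as desired.

## III. System Model

A symbol $s$ from a finite set $\mathcal S\subset\mathbb R^N$ is received as
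$$y=\sqrt X\,s+z,\qquad z\sim\mathcal N(0,\rho^{-1}I).$$
The gain $X>0$ is known to the receiver, which uses the minimum distance detector. The SER averaged over $s$ and $X$ is denoted by $\overline P_{\rm e}(\rho;\mathcal S,X)$. Symbols are equiprobable unless stated otherwise.

**Definition 1.** $X_1\preceq_N X_2$ if $\overline P_{\rm e}(\rho;\mathcal S,X_2)\le\overline P_{\rm e}(\rho;\mathcal S,X_1)$ for all finite $\mathcal S\subset\mathbb R^N$ and all $\rho>0$.

Changing $\rho$ is equivalent to scaling $\mathcal S$. Thus the energy normalization is immaterial, and one may set $\rho=2$. The density of $z/\sqrt X$ at radius $r$ is then $f_X(r)=\mathbb E[(X/\pi)^{N/2}e^{-Xr^2}]$.

Let $\mathcal K_p$ be the Voronoi region of $p\in\mathcal S$, translated by $-p$. For a radial function $g$, define
$$e_g(p)=\int_{\mathcal K_p}g(|y|)\,dy,\qquad E_g(\mathcal S)=\sum_{p\in\mathcal S}e_g(p)=\int_{\mathbb R^N}g(\operatorname{dist}(y,\mathcal S))\,dy .$$
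The probability of correct detection is $E_{f_X}(\mathcal S)/|\mathcal S|$. Therefore
$$X_1\preceq_NX_2\iff E_g(\mathcal S)\ge0\text{ for all }\mathcal S,\quad\text{where }g=f_{X_2}-f_{X_1}.\tag{1}$$

A *kernel* is a function $g(r)=e^{-r^2}h(e^{-r^2})$ with $h\in C^1[0,1]$ and $\int_{\mathbb R^N}g(|y|)\,dy=0$. Its norm is $\|g\|=\max|h|+\max|h'|$. The kernel is *polynomial* if $h$ is a polynomial, that is, if
$$g(r)=\sum_{k=1}^K\nu(k)(k/\pi)^{N/2}e^{-kr^2},\qquad\sum_{k=1}^K\nu(k)=0.\tag{2}$$

## IV. The Symbol Error Rate Order

### A. Cases with an Explicit Criterion

**Theorem 1.** *Let $X_1,X_2$ be positive random variables.*

*(a) The inequality in Definition 1 holds for all $\mathcal S\subset\mathbb R^N$, all $\rho$ and all priors if and only if*
$$\Pr[\chi_N^2>\rho X_2]\le\Pr[\chi_N^2>\rho X_1]\quad\text{for all }\rho>0.\tag{3}$$
*For $N=2$ this is the LT order. For $N=1$ it coincides with $\preceq_1$.*

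*(b) $X_1\preceq_NX_2$ holds for every $N$ if and only if $X_1\le_{\rm st}X_2$.*

*(c) If $p>0$ and $X_1\le_{\mathcal G_p}X_2$, then $X_1$ and $X_2$ have the same distribution.*

*Proof:* See Appendix A. ∎

### B. Equiprobable Symbols in Dimensions Four and Eight

The necessity of (3) is proved by placing nearly all the probability on one symbol. With equal priors, all the Voronoi regions contribute, and the way they fit together matters.

**Theorem 2.** *Let $N\in\{4,8\}$, and let $\mathcal H$ be a recursively enumerable set of positive integers. There are gains $Y_0,\dots,Y_4$, taking finitely many positive integer values with computable probabilities, which have the following property. For each integer $n\ge1$, let $X_n$ be the mixture of $Y_1,Y_2,Y_3,Y_4$ in the proportions*
$$400^n\;:\;2\;:\;2n+1\;:\;n^2-1.\tag{4}$$
*Then $Y_0\preceq_NX_n$ if and only if $n\notin\mathcal H$.*

*Proof:* See Appendix G. ∎

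The proof rests on five lemmas, stated next for fixed $N$ and $\mathcal H$. The first component of the mixture penalizes constellations that do not resemble a slightly deformed copy of $\Lambda$ whose edge lengths encode a valid tiling. The other three components count tiles.

### C. Tilings with Defects

A *tile system* is a finite alphabet $\Sigma$ with a horizontal and a vertical compatibility relation. A *board* is a finite set of sites labeled by $\Sigma$, with injective partial maps $\mathsf R$ (right) and $\mathsf U$ (up), subject to two conditions:

- The labels of $(p,\mathsf Rp)$ are horizontally compatible, and those of $(p,\mathsf Up)$ are vertically compatible.
- If $\mathsf Rp$ and $\mathsf Up$ are defined, then $\mathsf{RU}p$ and $\mathsf{UR}p$ are equal or both undefined.

A *defect* is a site at which one of $\mathsf R^{\pm1},\mathsf U^{\pm1}$ is undefined.

**Lemma 1.** *There are a tile system and functions $w_2,w_3,w_4:\Sigma\to\{0,\pm1\}$ such that, for every $n\ge1$, the weight $w^{(n)}=2w_2+(2n+1)w_3+(n^2-1)w_4$ satisfies the following.*

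*(a) If $n\in\mathcal H$, some doubly periodic compatible labeling of $\mathbb Z^2$ has negative mean weight.*

*(b) If a board with $d$ defects has total weight less than $-400^nd$, then there is an accepting rectangle for $n$ whose area is at most the number of sites.*

*Proof:* See Appendix B. ∎

### D. Encoding Tiles in Distances

The small constants $\kappa_0,\kappa,\epsilon,\eta$ below are chosen in that order.

Let $\Lambda_D$ be the set of lattice points reachable from $0$ in at most $D$ steps between adjacent points. Fix $D$ so that $\Lambda_D\supset\Lambda\cap B_5$. Fix simple roots $\alpha_1,\dots,\alpha_N$, with $\alpha_1$ and $\alpha_2$ at $120^\circ$.

A *patch* is a family $x=(x_z)_{z\in\Lambda_D}$ with $|x_z-z|\le\kappa_0$, normalized by $x_0=0$ and $x_{\alpha_i}\in\operatorname{span}(\alpha_1,\dots,\alpha_i)$. The patches form a compact convex set, and every family close enough to $\Lambda_D$ is congruent to a patch. The *bonds* of a patch are the pairs with adjacent indices. Let $\mathcal K(x)$ be the Voronoi region of its center $x_0$, and put
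$$F_g(x)=\int_{\mathcal K(x)}g(|y|)\,dy .$$

**Lemma 2.** *For sufficiently small $\kappa_0$, the following hold.*

*(a) If corresponding bond lengths of patches $x,x'$ differ by at most $t$, then $|x-x'|\le Ct$.*

*(b) $\mathcal K(x)\subset B_{3/2}$. For every kernel $g$, the gradient $\nabla F_g$ exists, and its norm and Lipschitz constant are at most $C\|g\|$.*

*Proof:* See Appendix C. ∎

A *color* is an element of $(\Lambda/4\Lambda)\times\Sigma$. If the residue of a color $c'$ minus that of $c$ contains a root, this root is unique and is denoted by $\alpha(c,c')$. Such a pair $\{c,c'\}$ is a *type* provided that, in either ordering, its letters are horizontally compatible if $\alpha(c,c')=\alpha_1$, and vertically compatible if $\alpha(c,c')=\alpha_2$. Nonzero vectors of $4\Lambda$ have length at least $8$, so three colors that pairwise form types satisfy
$$\alpha(c,c')+\alpha(c',c'')=\alpha(c,c'').\tag{5}$$

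Each color $c$ is assigned a vector $\xi_c\in\Lambda$. For a rational $\epsilon>0$, the *length* of the type $\{c,c'\}$ is
$$|\alpha(c,c')+\epsilon(\xi_{c'}-\xi_c)|.$$
By (5), three or four colors that pairwise form types determine a nearly regular triangle or tetrahedron with these edge lengths. The circumradii of these simplices are called *legal*.

A patch is *exact* if every bond has the length of a type. By Lemma 2(a), there are finitely many exact patches, all within $O(\epsilon)$ of $\Lambda_D$. A *central simplex* is a set of two, three or four pairwise bonded points that includes the center. An exact patch is *legal* if all its central triangles and tetrahedra have legal circumradii.

**Lemma 3.** *The vectors $\xi_c$ can be chosen so that the following hold for all small $\epsilon$. Distinct types have distinct lengths. In a legal patch there are unique colors $c_z$, $z\in\{0\}\cup\Phi$, such that every bond among these points has the length of $\{c_z,c_{z'}\}$. Moreover, $z\mapsto\alpha(c_0,c_z)$ is a permutation of $\Phi$ induced by an orthogonal map.*

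*Proof:* See Appendix D. ∎

### E. Kernels That Enforce the Encoding

A kernel is *stationary* if $\nabla F_g$ vanishes at every exact patch. Its *values* are the numbers $F_g(x)$ at the exact patches.

**Lemma 4.** *(a) For every function $\varphi:(0,\infty)\to\mathbb R$ there is a stationary kernel with values $F_g(x)=\sum_T\varphi(R_T)$. Here $T$ runs over the central simplices of $x$, and $R_T$ is the circumradius.*

*(b) A stationary kernel with rational values is a limit, in norm, of stationary polynomial kernels that have the same values and computable coefficients.*

*Proof:* See Appendix E. ∎

Two points of a constellation are *bonded* if their distance is less than $2(1+\kappa)$. Let $\eta$ be less than half the smallest gap between lengths of types. A point $p$ is *regular* if the following hold:

- The points within $D$ bonds of $p$, with the bonds among them, form a congruent copy of a patch $x$ centered at $p$.
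- The Voronoi region of $p$ is the corresponding copy of $\mathcal K(x)$.
- The bond lengths of $x$ are within $\eta$ of those of an exact patch.

One such exact patch $\hat p$ is fixed for each regular point.

**Lemma 5.** *For sufficiently small $\kappa$ and $\epsilon$, there is a stationary kernel $g_0$ with all values zero and with the following property. For every stationary kernel $g$ with $\|g\|\le1$, every constellation $\mathcal S$ has a subset $\mathcal S'$ such that*
$$E_{g_0+g}(\mathcal S)\ \ge\sum_{p\text{ regular}}F_g(\hat p)+\#\{p:\ p\text{ is not regular and has a bond}\}.\tag{6}$$
*On the right, points, bonds and regularity refer to $\mathcal S'$.*

*Proof:* See Appendix F. ∎

## V. Applications

**Corollary 1.** *For $N\in\{4,8\}$ there are five fixed finite-state channels, with computable probabilities, such that no algorithm decides whether $Y_0\preceq_NX$ for a given rational mixture $X$ of $Y_1,\dots,Y_4$. When the order fails, the size of the smallest violating constellation is not bounded by any computable function of the proportions.*

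*Proof:* Apply Theorem 2 to a set $\mathcal H$ that is not recursive. Appendix G shows that a violating constellation for $X_n$ with $M$ points yields an accepting rectangle for $n$ of area at most $M$. A computable bound on $M$ would decide $\mathcal H$ by a finite search. ∎

Call a criterion *elementary* if it is a finite formula built from real constants, arithmetic, $\exp$, $Q$, inequalities, logical connectives and quantifiers over real variables. On distributions with a given finite support, (3), the convex order and the orders of Section II-A are all elementary.

**Corollary 2.** *For $N\in\{4,8\}$ there is a finite set of gain values such that no elementary criterion describes $\preceq_N$ on the distributions supported there. In particular, (3) is sufficient but not necessary for $X_1\preceq_NX_2$.*

*Proof:* By Wilkie's theorem [19], a subset of $\mathbb R$ defined by such a formula is a finite union of points and intervals, since $\exp$ and $Q$ are Pfaffian functions. Let $\mathcal H$ be the even positive integers, and allow real $n\ge1$ in (4). The set $\{n:Y_0\preceq_NX_n\}$ contains every odd positive integer and no even one, so it is not of this form. ∎

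Fading with gain $X$ has the same SER as compound Gaussian noise $\sqrt W z$ with $W=1/X$. Both corollaries therefore also apply to comparisons of the compound Gaussian noise models considered in [3].

## VI. Conclusions

The order that ranks fading channels by the SERs of all $N$-dimensional constellations has the explicit form (3) when priors are unrestricted. For equiprobable symbols in dimensions four and eight, it is undecidable and has no elementary description.

The construction uses constants obtained by compactness, so the five channels are not exhibited numerically. Approximate comparisons are not addressed. The other dimensions $N\ge2$ remain open. The plane requires a different idea, since every acute triangle is a Delaunay cell of a lattice, and can thus be repeated without obeying any tiling rule.

## Appendix A: Proof of Theorem 1

(a) Let $R_p(\omega)\in(0,\infty]$ be the distance from $0$ to the boundary of $\mathcal K_p$ in the direction $\omega$. The average SER conditioned on $p$ is
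$$\int\Pr[\chi_N^2>\rho R_p(\omega)^2X]\,d\sigma(\omega),$$
so (3) is sufficient.

For necessity, surround the origin by an increasingly dense set on the sphere of radius $2$, and let the prior of the origin tend to one. The SER tends to $\Pr[\chi^2_N>\rho X]$. For $N=2$ this equals $\mathbb E[e^{-\rho X/2}]$. For $N=1$ it is twice the SER of equiprobable BPSK.

(b) The SER is nonincreasing in the gain, so $\le_{\rm st}$ is sufficient. Conversely, take $M$ orthonormal signals and $\rho=2(\log M)/x_0$. As $M\to\infty$, the SER at gain $x$ tends to $1$ for $x<x_0$ and to $0$ for $x>x_0$. This orders the two distribution functions at their common continuity points, and hence everywhere.

(c) By Tonelli's theorem, $\int_0^\infty\rho^{p-1}\mathbb E[X^pe^{-\rho X}]\,d\rho=\Gamma(p)$ for every positive $X$. The two continuous functions compared by $\le_{\mathcal G_p}$ are therefore equal. Uniqueness of Laplace transforms completes the proof.

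## Appendix B: Proof of Lemma 1

A letter of $\Sigma$ consists of a Wang tile from Section II-C and four bits $\mathsf x,\mathsf y,\mathsf s,\mathsf t$. The bits $\mathsf x$ and $\mathsf y$ mark the first column and the first row of a rectangle. Sites with $\mathsf s=1$ are *shaded*.

For $q$ to the right of $p$, compatibility means:

- $\mathsf y_q=\mathsf y_p$ and $\mathsf t_q=\mathsf s_p(1-\mathsf x_q)$.
- If $\mathsf x_q=0$, the touching sides match and $\mathsf s_q\mathsf y_q\le\mathsf s_p$.
- If $\mathsf x_q=1$, both touching sides are blank.

For $q$ above $p$, compatibility means:

- $\mathsf x_q=\mathsf x_p$.
- If $\mathsf y_q=0$, the touching sides match and $\mathsf s_q=\mathsf s_p\mathsf t_p$.
- If $\mathsf y_q=1$, then $\mathsf s_p=0$, the top of $p$ is blank, and the bottom of $q$ carries the symbol $\mathsf s_q$.

Put $w_2=\mathsf s$, $w_3=-\mathsf{sy}$ and $w_4=\mathsf{xy}$. In an accepting rectangle for $m$ of height greater than $m$, these rules shade exactly the cells $(i,j)$ with $0\le j\le i<m$. Its weight is
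$$m(m+1)-(2n+1)m+n^2-1=(m-n)^2-1.\tag{7}$$
Repeating such a rectangle periodically, with $m=n$, proves (a).

For (b), call a site with $\mathsf x=\mathsf y=1$ a *corner*. The *comb* of a corner is formed as follows. Move up from the corner, stopping before the next site with $\mathsf y=1$ or when the move is undefined. From each site visited, move right, stopping before the next site with $\mathsf x=1$ or when the move is undefined. These walks end, because the maps are injective and the board is finite. From any site of a comb, the corner is recovered by moving left until $\mathsf x=1$ and then down until $\mathsf y=1$. Hence different combs are disjoint.

Suppose a comb has no defect. By induction along its rows, the commutation condition shows that $\mathsf U$ carries each row to the next. Since $\mathsf U$ preserves $\mathsf x$, the rows have equal lengths. Likewise, every site above the last row has $\mathsf y=1$. The comb is thus an accepting rectangle for some $m$, with unshaded top row and weight (7). If $m=n$, the conclusion of (b) holds. Assume therefore that every defect-free comb has $m\ne n$, and hence nonnegative weight.

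The remaining negative terms are $-(2n+1)$ for each site $p$ outside these combs with $\mathsf s=\mathsf y=1$. There are three cases.

1. A defect lies within $3n$ moves of $p$. There are at most $125^nd$ such sites.
2. Otherwise, one of $p,\mathsf R^{-1}p,\dots,\mathsf R^{1-n}p$ is a corner. Then $p$ is among the first $n$ bottom sites of a comb containing a defect. There are at most $nd$ such sites.
3. Otherwise, the sites $p_{ij}=\mathsf R^i\mathsf U^j\mathsf R^{-n}p$, $0\le i,j\le n$, form a compatible array. Its bottom row is shaded, and $\mathsf x=0$ for $i\ge1$. By induction, $p_{ij}$ is shaded for $j\le i$. Thus the column $p,\mathsf Up,\dots,\mathsf U^np$ contributes $2(n+1)$ through $w_2$.

In the third case, $p$ is the only site of its column with $\mathsf y=1$. These columns are therefore disjoint from each other and from the defect-free combs, and each pays for its negative term. The total weight is at least $-(2n+1)(125^n+n)d\ge-400^nd$, contrary to the hypothesis.

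## Appendix C: Proof of Lemma 2

By (R2) and (R4), the framework on $\Phi$ is infinitesimally rigid. So is the star $\{0\}\cup\Phi$, since the roots span $\mathbb R^N$. The stars of two adjacent lattice points share an affinely spanning set, so their union is infinitesimally rigid. Repeating this argument gives the same for $\Lambda_D$.

The normalization of patches excludes nonzero infinitesimal rigid motions. Hence the bond length map has injective differential at $\Lambda_D$, and is bi-Lipschitz nearby. This proves (a).

By (R1) and continuity, $\mathcal K(x)\subset B_{3/2}$, and only indices with $|z|\in\{2,2\sqrt2\}$ can contribute facets. The derivative of $F_g$ with respect to $x_z$ is the integral of $g(|y|)(x_z-y)/|x_z|$ over the corresponding facet, which may be empty.

No two of these indices are positively proportional. Hence any two of the bisecting hyperplanes either make an angle bounded away from zero, or do not meet in $B_2$. When $x$ changes by $t$, each facet is therefore moved by $O(t)$ and altered by finitely many slabs of width $O(t)$. Since $g(|y|)$ and its gradient are bounded by $C\|g\|$, (b) follows.

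## Appendix D: Proof of Lemma 3

For each type, let $\lambda_{\{c,c'\}}=\langle\alpha(c,c'),\xi_{c'}-\xi_c\rangle$, regarded as a linear form in $\xi$. The squared length of the type is $4+2\epsilon\lambda+O(\epsilon^2)$.

Choose $\xi$ outside finitely many hyperplanes, so that a signed sum of at most twelve of these forms vanishes at $\xi$ only if it vanishes identically. The values at $\xi$ are integers. Consequently, for small $\epsilon$, any such sum that is $O(\epsilon)$ is the zero form. Distinct types have distinct forms, and so they have distinct lengths.

*Simplices.* Let $k\in\{2,3\}$. The squared circumradius of a $k$-simplex equals $(k+1)^{-2}$ times the sum of its squared edge lengths, plus the squared distance from its centroid to its circumcenter. Here the last term is $O(\epsilon^2)$.

Suppose a central $k$-simplex $T$ has the circumradius determined by a set $\mathcal C$ of $k+1$ colors. Then the forms of the edges of $T$ have the same sum as the forms of the pairs in $\mathcal C$. For $c\in\mathcal C$, the coefficient of $\xi_c$ in this sum is $-\sum_{c'\in\mathcal C\setminus\{c\}}\alpha(c,c')$. Its length is $\sqrt{2k(k+1)}>2(k-1)$, so $c$ occurs in the types of at least $k$ edges of $T$.

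There are $k(k+1)$ occurrences in all, so no color outside $\mathcal C$ occurs. For fixed $c$, the roots $\alpha(c,c')$ are linearly independent. Hence the edges of $T$ carry each pair from $\mathcal C$ exactly once.

*Colors.* Each central triangle of a legal patch now assigns a color to each of its vertices, namely the common element of the two types meeting there.

In a central tetrahedron, the three types at the center are distinct and intersect pairwise. If they had no common color, they would be the three pairs from a set of three colors. One of them would then also occur as the outer edge of a central triangle, and so occur twice in the tetrahedron. This is impossible, so the three triangles assign the same color to the center.

The edges of the convex hull of $\Phi$ are connected through its triangular faces. Hence all central triangles assign the same color $c_0$. The bonds at the center then determine the remaining colors $c_z$.

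*Directions.* Put $\beta(z)=\alpha(c_0,c_z)$. By (5), $\beta$ maps adjacent roots to adjacent roots. Let $z_1,\dots,z_6$ be the successive roots of a regular planar hexagon centered at $0$. With indices taken cyclically, consider
$$q(v_1,\dots,v_6)=\sum_i|v_{i+1}-v_i|^2-\sum_i|v_i|^2 .$$
Since $z_{i-1}+z_{i+1}=z_i$, both $q$ and its gradient vanish at $(z_i)$. Hence $q(x_{z_1},\dots,x_{z_6})=O(\epsilon^2)$. It follows that the six outer forms have the same sum as the six forms at the center. Comparing the coefficients of $\xi_{c_0}$ gives $\sum_i\beta(z_i)=0$.

On sequences with zero sum, $q$ has the Fourier multipliers $1-2\cos(\pi j/3)$, $1\le j\le5$. These are $0,2,3,2,0$. Also $q(\beta(z_1),\dots,\beta(z_6))=0$, since all twelve vectors involved are roots. Therefore only the harmonics $j=1,5$ occur, which means that $\beta(z_{i-1})+\beta(z_{i+1})=\beta(z_i)$.

Thus $\beta$ is odd, and is additive whenever two roots sum to a root. By induction on the height of a positive root, $\beta$ agrees with the linear map given by its values on the simple roots. This map preserves the length of every root, so it is orthogonal by (R2). Being injective, it permutes $\Phi$.

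## Appendix E: Proof of Lemma 4

(a) For a central simplex $T$, let
$$W_T(r)=\operatorname{vol}\{y\in B_r:\langle y,v\rangle\ge|v|^2/2\text{ for all }v\in T\setminus\{0\}\}.$$
In the undeformed lattice, the half-spaces belonging to two nonadjacent roots do not meet at distance less than $\sqrt2$ from the origin. Those belonging to $k$ mutually adjacent roots first meet at distance $\sqrt{2k/(k+1)}$. Since $\sqrt{3/2}<1.24<\sqrt{8/5}$, inclusion–exclusion gives
$$\operatorname{vol}(\mathcal K(x)\cap B_r)=\operatorname{vol}(B_r)+\sum_T(-1)^{\dim T}W_T(r)\tag{8}$$
for $r\in\mathcal I=(0.9,1.24)$ and all $x$ near an exact patch. All the radii $R_T$ lie in $\mathcal I$.

The intersection of half-spaces defining $W_T$ is $o_T+\mathcal C_T$, where $o_T$ is the circumcenter and $\mathcal C_T$ is a cone. Since $o_T$ is a positive combination of the vertices, $\langle o_T,\omega\rangle\ge0$ on $\mathcal C_T$. Thus $W_T(r)=0$ for $r<R_T$, while for $r>R_T$,
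$$W_T(r)=\operatorname{vol}(B_1)\int_{\mathcal C_T}\Big(\sqrt{\langle o_T,\omega\rangle^2+r^2-R_T^2}-\langle o_T,\omega\rangle\Big)^Nd\sigma(\omega).$$
This is analytic in $r$ and in the vertices, as is seen by mapping $\mathcal C_T$ linearly to a fixed cone. Write $\partial W_T$ for the first derivatives with respect to the coordinates of the patch.

Consider a linear relation, valid almost everywhere on $\mathcal I$, among $\operatorname{vol}(B_r)$ and the functions $W_T,\partial W_T$ of all exact patches. We claim that the coefficient of $\operatorname{vol}(B_r)$ is zero, and that for each $R$ the coefficients of the $W_T$ with $R_T=R$ sum to zero.

The first assertion follows by taking $r$ below all the radii. Now treat the radii in increasing order. The part of the relation belonging to $R$ vanishes just to the right of $R$. By analyticity it vanishes for all $r>R$, and it may be removed before the next radius is treated.

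Integrate this part against $(2\pi)^{-N/2}t^{N+2}re^{-t^2r^2/2}$ over $r>0$. For $t>0$ this gives the same relation among the functions
$$\Pr\big[\langle Z,v\rangle\ge t|v|^2/2\text{ for all }v\in T\setminus\{0\}\big],\qquad Z\sim\mathcal N(0,I),$$
and their derivatives in the vertices. These functions are analytic in $t\in\mathbb R$, so the relation persists for negative $t$. As $t\to-\infty$, each probability tends to one. Each derivative tends to zero, being a Gaussian integral with polynomial weight over receding facets. This proves the claim.

Since $R_T$ determines $\dim T$, the assignment
$$\operatorname{vol}(B_r)\mapsto0,\qquad W_T\mapsto(-1)^{\dim T}\varphi(R_T),\qquad\partial W_T\mapsto0$$
is therefore a well-defined linear functional on a finite-dimensional subspace of $L^\infty(\mathcal I)$. It is given by integration against some $b\in C_c^\infty(\mathcal I)$.

Put $g(r)=\int_r^\infty b$. Then $g$ is a kernel, and $F_g(x)=\int b(r)\operatorname{vol}(\mathcal K(x)\cap B_r)\,dr$. Now (8) proves (a).

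(b) Let $\mathcal Lh$ list the integral, the values and the gradients at exact patches of $e^{-r^2}h(e^{-r^2})$. This is a continuous linear map from $C^1[0,1]$ to a finite-dimensional space. After discarding dependent coordinates, it is onto. Choose rational polynomials $h_1,\dots,h_m$ whose images form a basis.

Approximate the given $h$ by a rational polynomial, and add the combination of the $h_i$ that restores the rational vector $\mathcal Lh$. The correction tends to zero with the approximation error.

Exact patches are isolated solutions of polynomial equations with algebraic coefficients, so their coordinates are algebraic. On a rational polynomial, the entries of $\mathcal L$ are thus Gaussian integrals over $\mathbb R^N$ or over polytopes with algebraic vertices. These are computable. The correction solves an invertible linear system with computable entries, and is computable too.

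## Appendix F: Proof of Lemma 5

*1) Choice of $\kappa$.* A point is *crowded* if another point lies at distance less than $2(1-\kappa)$. It is *clear* if neither it nor any point bonded to it is crowded. It is *full* if it is clear and has $\tau$ bonds. For small $\kappa$, the following hold.

- (i) A clear point has $k\le\tau$ bonds. The $70^\circ$ caps about their directions have union of measure at least $k/\tau+\gamma$ if $1\le k<\tau$, and cover the sphere if $k=\tau$.
- (ii) If all points within $D$ bonds of $p$ are full, then $p$ satisfies the first two conditions of regularity.

Both are proved by letting $\kappa\to0$ and passing to a convergent subsequence of configurations.

For (i), the limiting neighbors satisfy the hypothesis of (R3), so $k\le\tau$. Let $\mathcal U$ be the union of the open $60^\circ$ caps about them. The roots of a rotated copy of $\Phi$ that point outside $\mathcal U$ can be added to the neighbors. By (R3), at least $k$ roots therefore point into $\mathcal U$. Averaging over rotations gives $\sigma(\mathcal U)\ge k/\tau$. Enlarging the caps strictly increases this measure unless the larger caps cover the sphere. This proves (i).

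For (ii), the neighbors of each limit point form a copy of $\Phi$. Suppose the copy at $q$ is $\Phi$ itself. By the bound in (R3), the copy at $q+\alpha$ contains $-\alpha$ and all the roots adjacent to $-\alpha$. By (R2), it is again $\Phi$. The limit is therefore $\Lambda_D$. Distinct points have distinct limits because they are not crowded, and bonds correspond to adjacent pairs.

Any additional point within distance $3$ of $p$ would lie within $\sqrt2+o(1)$ of a point of the patch, making that point crowded. Farther points do not cut $B_{3/2}$. This proves (ii).

*2) The kernel.* Let $\mathcal A$ be the set of half-lengths of types. For small $\epsilon$, it lies in $(1-\kappa/4,1+\kappa/4)$. Choose $\phi\in C_c^\infty(1-\kappa,1+\kappa)$ whose minimum is $-1/\tau$, attained exactly on $\mathcal A$, with $\phi''>0$ there.

There is a kernel $g_{\rm b}$, vanishing for $r\ge1+\kappa$, such that
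$$\int_{y_1>a}g_{\rm b}(|y|)\,dy=-\phi(a),\qquad a\ge0.\tag{9}$$
To see this, put $P(u)=\phi'(\sqrt u)$ and $JP(u)=\int_{\mathbb R}P(u+t^2)\,dt$. The operator $J$ commutes with differentiation, and $J^2P(u)=\pi\int_u^\infty P$. Hence $\widetilde P=(-\pi^{-1}d/du)^{N/2}JP$ satisfies $J^{N-1}\widetilde P=P$. Take $g_{\rm b}(r)=\widetilde P(r^2)$. Its total integral is zero by (9) at $a=0$.

Next, fix a smooth nonincreasing function $V\ge0$ with $V'<0$ on $[0,4]$, $V=0$ on $[9,\infty)$ and $\int V(|y|^2)\,dy=1$. For $L>1$, choose a smooth radial function $g_{\rm s}\ge0$ as follows. It has mass $L-1$ in the shell $1-\kappa/2\le r\le1-\kappa/4$, has mass $1$ in $r\ge3$, and vanishes elsewhere. For large $r$ it is a positive multiple of $e^{-r^2}$.

For $\delta<1/6$, put
$$g_{\rm c}(r)=L\delta^{-N}V(r^2/\delta^2)-g_{\rm s}(r),\qquad\psi(r)=\int_{B_r}g_{\rm c}(|y|)\,dy,\qquad g_*=g_{\rm b}+g_{\rm c}.$$
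With $R_p$ as in Appendix A, one has $e_{g_{\rm c}}(p)=\int\psi(R_p(\omega))\,d\sigma(\omega)$. The function $\psi$ is positive on $(0,\infty)$, and
$$\psi\ge\gamma L\text{ on }[\delta/2,1-\kappa/2],\qquad\psi\ge1\text{ on }[1/2,3],\qquad\psi=1\text{ on }[1-\kappa/4,3].$$
Here $\gamma$ is independent of $L$ and $\delta$.

For a clear point, the half-spaces beyond its bisectors are disjoint within $B_{1+\kappa}$. If it has $k$ bonds, with half-lengths $a_1,\dots,a_k$, then (9) gives
$$e_{g_*}(p)=\Big(e_{g_{\rm c}}(p)-\frac k\tau\Big)+\sum_{i=1}^k\Big(\phi(a_i)+\frac1\tau\Big).\tag{10}$$
The first term vanishes near an exact patch. Hence $g_*$ is stationary, with all values zero.

*3) Choice of $L$.* Consider a constellation with minimum distance at least $\delta$. At a crowded point, $\delta/2\le R_p\le1-\kappa/2$ on a cap whose size depends only on $\kappa$. Thus $e_{g_{\rm c}}(p)\ge\gamma L$ there, again with $\gamma$ independent of $L$ and $\delta$. At every point, $e_{g_*}(p)\ge-\int|g_{\rm b}|$.

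By a volume bound, a crowded point is bonded to at most $4^N$ points that are not crowded. Hence $L$ can be fixed, independently of $\delta$, so that the sum of $e_{g_*}$ over the points that are not clear is at least their number.

*4) Choice of $\delta$.* Let $\|g\|\le1$ and $A\ge1$, and write $g_*(r)+g(r)/A=G(r^2)$. There is a constant $C_1$, independent of $\delta$, such that $G'(u)\le C_1e^{-u}$ for all $u$. Moreover, $G'\le-H$ on $[0,4\delta^2]$, where $H=\gamma\delta^{-N-2}-C_1$.

Suppose a point of $\mathcal S$, taken as the origin, has another point within distance $\delta$. Put
$$m(y)=\max\Big\{0,\ \min_{q\in\mathcal S\setminus\{0\}}\big(|q|^2-2\langle y,q\rangle\big)\Big\}.$$
Deleting the origin changes the squared distance to the constellation only on its Voronoi region, where $|y|^2$ becomes $|y|^2+m(y)$. For $|y|\le\delta$, this is at most $4\delta^2$. The deletion therefore lowers $E_{g_*+g/A}$ by at least
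$$H\int_{|y|\le\delta}m(y)\,dy-C_1\int_{|y|>\delta}e^{-|y|^2}m(y)\,dy .$$
Along each ray, $m(r\omega)/r$ is nonincreasing. In polar coordinates, the ray thus contributes at least
$$\frac{m(\delta\omega)}{\delta}\Big(\frac{H\delta^{N+1}}{N+1}-C_1\int_0^\infty r^Ne^{-r^2}dr\Big).$$
Fix $\delta$ so small that the bracket is positive. Repeated deletion yields a subset $\mathcal S'$ with minimum distance at least $\delta$, without increasing $E_{Ag_*+g}$.

*5) The estimate.* For a full point of $\mathcal S'$, put $\Delta(p)=\sum_i\operatorname{dist}(a_i,\mathcal A)^2$. Define
$$\Omega=\#\{p:p\text{ has a bond and is not full}\}+\sum_{p\text{ full}}\Delta(p)+\sum_{p\text{ without bonds}}e_{g_{\rm c}}(p).$$
Directions in the caps of (i) satisfy $R_p\le(1+\kappa)/\cos70^\circ\le3$. Hence (i), (10) and Step 3 give $E_{g_*}(\mathcal S')\ge\gamma\Omega$.

Suppose all points within $D$ bonds of $p$ are full and have $\Delta$ below a small fixed threshold. Round each bond of the patch given by (ii) to the nearest length of a type. There are finitely many possible rounded length vectors. Those not realized by a patch have positive distance from the compact set of length vectors of patches. For a small threshold, the rounded vector is therefore realized, and $p$ is regular.

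Each point of $\mathcal S'$ has a bounded number of bonds. It follows that the number of nonregular points with a bond is at most $C\Omega$. By Lemma 2(a), the sum of $|x-\hat p|^2$ over the regular points and their patches $x$ is also at most $C\Omega$.

The three kinds of points contribute to $E_g(\mathcal S')$ as follows.

- At a regular point, stationarity and Lemma 2(b) give $|e_g(p)-F_g(\hat p)|\le C|x-\hat p|^2$.
- At a nonregular point with a bond, $|e_g(p)|\le\int|g|\le C$.
- At a point without bonds, $|e_g(p)|\le Ce_{g_{\rm c}}(p)$.

The last bound follows from $|\int_{B_r}g|\le C\psi(r)$. This holds near zero because $\psi$ is of order $r^N$ there. It holds near infinity because $g$ has integral zero and $\psi$ is a multiple of the Gaussian tail.

Consequently $E_{Ag_*+g}(\mathcal S')\ge\sum_{p\text{ regular}}F_g(\hat p)+(A\gamma-C)\Omega$. Taking $g_0=Ag_*$ with $A$ large proves (6).

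## Appendix G: Proof of Theorem 2

*1) The channels.* Apply Lemma 4(a) with $\varphi=1$ at the illegal circumradii of central triangles and tetrahedra, and $\varphi=0$ elsewhere. The resulting kernel $g_{\rm L}$ has value zero on legal patches, and a positive integer value on all other exact patches.

Put $A=\|g_{\rm L}\|+2$. By Lemma 4(b), choose a stationary polynomial kernel $\tilde g$ with computable coefficients, within distance one of $Ag_0+g_{\rm L}$ and with the same values. Let $g_1=B\tilde g$, where $B$ is a large integer fixed below.

Regard $w_2,w_3,w_4$ as functions of colors. For $j=2,3,4$, let $\varphi$ equal $(w_j(c)+w_j(c'))/(2\tau)$ at the half-length of the type $\{c,c'\}$, and zero elsewhere. Lemma 4 gives a corresponding stationary polynomial kernel $g_j$ with computable coefficients.

Write $g_1,\dots,g_4$ in the form (2), with coefficients $\nu_1,\dots,\nu_4$ and a common $K$. Let $Y_0$ be uniform on $\{1,\dots,K\}$. Define $\Pr[Y_j=k]=1/K+t\nu_j(k)$, where $t>0$ is rational and small enough to make these numbers positive. Then $f_{X_n}-f_{Y_0}$ is a positive multiple of
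$$g^{(n)}=400^ng_1+2g_2+(2n+1)g_3+(n^2-1)g_4 .$$
By (1), it remains to show that $E_{g^{(n)}}$ takes a negative value exactly when $n\in\mathcal H$.

*2) From a computation to a constellation.* Let $n\in\mathcal H$, and take the periodic labeling of Lemma 1(a). Give each $z=\sum_iz_i\alpha_i\in\Lambda$ the color $c(z)$ consisting of its residue and the letter at $(z_1,z_2)$.

In the periodic set $\{z+\epsilon\xi_{c(z)}:z\in\Lambda\}$, every point is the center of a copy of a legal patch, which determines its Voronoi region. The mean of $e_{g^{(n)}}$ therefore equals the mean of $w^{(n)}$, which is negative.

Restrict the set to $B_r$. Only $O(r^{N-1})$ Voronoi regions change, and each contributes at most $\int|g^{(n)}|$ in absolute value. Hence $E_{g^{(n)}}<0$ for large $r$.

*3) From a constellation to a board.* For $B$ large, independently of $n$, one has
$$g^{(n)}=400^nBA\,(g_0+g)$$
with $g$ stationary and $\|g\|\le1$. Given $\mathcal S$, let $\mathcal S'$ be the subset supplied by Lemma 5. Call $p\in\mathcal S'$ *sound* if it is regular and $\hat p$ is legal. Let $u$ be the number of points that have a bond and are not sound.

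By Lemma 3, a sound point $p$ has a color $c_p$. For each root $\alpha$, it has exactly one bonded neighbor $p\oplus\alpha$ whose color $c'$ satisfies $\alpha(c_p,c')=\alpha$.

Suppose this neighbor is also sound. The two points lie in a common triangle of bonds. The types of these bonds are the same in both patches, by the choice of $\eta$, and they determine the colors of the three vertices. The two color assignments therefore agree, and $(p\oplus\alpha)\oplus(-\alpha)=p$.

On the sound points, define $\mathsf Rp=p\oplus\alpha_1$ and $\mathsf Up=p\oplus\alpha_2$ whenever these points are sound. The maps are injective, and the letters are compatible by the definition of a type. If both are defined at $p$, then Lemma 3 and (5) give
$$(p\oplus\alpha_1)\oplus\alpha_2=p\oplus(\alpha_1+\alpha_2)=(p\oplus\alpha_2)\oplus\alpha_1 .$$
The sound points thus form a board.

A neighbor of a sound point has exactly $\tau$ bonds. Hence at most $\tau u$ bonds join a sound point to one that is not sound, and the board has $d\le\tau u$ defects.

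*4) The lower bound.* Multiply (6) by $400^nBA$. Each of the $u$ points contributes at least $400^nB-Cn^2$, whether or not it is regular. A sound point $p$ contributes
$$\frac1{2\tau}\sum_{c'}\big(w^{(n)}(c_p)+w^{(n)}(c')\big),$$
where $c'$ runs over the colors of its $\tau$ neighbors. Summed over the sound points, these contributions differ from $\sum_pw^{(n)}(c_p)$ by at most $Cn^2u$. The constants $C$ here do not depend on $B$.

Thus $B$ can be fixed so that, for all $n$ and $\mathcal S$,
$$E_{g^{(n)}}(\mathcal S)\ \ge\sum_{p\text{ sound}}w^{(n)}(c_p)+(400^nB-Cn^2)u\ \ge\sum_{p\text{ sound}}w^{(n)}(c_p)+400^nd .$$
If the left side is negative, Lemma 1(b) gives an accepting rectangle for $n$ of area at most $|\mathcal S|$. Hence $n\in\mathcal H$, and the theorem follows.
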